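# Exact minimax risk at the breakdown boundary for large alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

A law on $K$ symbols is observed through $n$ batches of size $d$, and an adversary replaces up to $\ell<n/2$ batches. Put $m=n-2\ell$ and $S=\log(n/m)$, and let $S\to\infty$. For the $p$th power of total variation loss, Schubr found the limit of the minimax risk when $K=o(md)$, and the leading constant of a vanishing risk when $K=o(mS)$. We remove both restrictions. For every $K=o(nd)$ the risk converges to $\Psi(c,\rho)^p$, where $c=\lim S/d$, $\rho=\lim K/(md)$, and $\Psi$ is the value of a variational problem for one Poisson count. When this limit is zero, the risk is asymptotic to the $p$th power of

$$\frac12\sqrt{\frac K{md}}\ \inf_{u>0}\frac{mS/K+u^2/2+\log(2\Phi(u))}{u}.$$

Each earlier restriction turns out to be necessary for the earlier formula.

Under independent Huber contamination we show that the maximum of the overlap and majority terms gives the risk up to a factor $1+o(1)$, even when both terms vanish, provided $K=o(n\min\{S,d\})$. Our method also gives the exact constant under a cap for Gaussian means, in every norm and dimension and for every known covariance.

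## 1 Introduction

When almost half of a sample can be replaced, two competing explanations of the data need share only $m=n-2\ell$ observations. Peng and Neykov [2] showed for Gaussian means that this has two effects on the minimax rate. The effective sample size falls to $m$, and a bias of order $\sqrt S$ appears, where $S=\log(n/m)$. Hammami [3] extended the rate on balls and subspaces to general covariance. Schubr [1] obtained exact constants in several models. One of them is learning from untrusted batches, the problem of Qiao and Valiant [4] and Jain and Orlitsky [5].

We recall the categorical results of [1]. Write $R^{\rm cap}$ and $R^{\rm ind}$ for the minimax risks under a cap and under independent contamination at level $\epsilon$. Let $\delta=m/n$ in the first model and $\delta=1-2\epsilon$ in the second, and let $S=\log(1/\delta)$. Suppose that $n,d\to\infty$, $\delta\to0$ and $S/d\to c$, and put $M(c)=\sqrt{1-e^{-2c}}$. Theorems 4.4, 4.5 and 5.1 of [1] state that

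$$R^{\rm cap}\to(M(c)/2)^p\quad\text{if }K=o(md),\tag{1}$$

$$R^{\rm cap}\sim(S/(2d))^{p/2}\quad\text{if }c=0\text{ and }K=o(mS),\tag{2}$$

$$R^{\rm ind}\to\max\{(M(c)/2)^p,B_p(\tau)\}\quad\text{if }n\delta^2\to\tau\text{ and }K=o(nd).\tag{3}$$

Here $B_p(\tau)$ is the limit of the binary Bayes risk $\beta_n$ defined in Section 5. It is positive exactly when $\tau<\infty$.

**Open questions addressed.** In each of these results two laws on two symbols are least favorable, and $K$ does not appear in the answer. Under a cap with a larger alphabet, [1] gives only bounds up to constants. What is the exact risk there? Does (3) still describe the risk when its right side is zero?

**Main results.**

1. *Global limit* (Theorem 3.1, Corollary 3.2). The capped risk tends to $\Psi(c,\rho)^p$ throughout $K=o(nd)$. For every finite $c$, the limit in (1) holds only if $K=o(md)$.

2. *Shrinking capped risk* (Theorem 4.1). We give the leading constant along every sequence with $\delta\to0$ on which the risk vanishes. The constant in (2) holds only if $K=o(mS)$.

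3. *Independent contamination* (Theorem 5.1). For $K=o(n\min\{S,d\})$, the limit (3) sharpens to $R^{\rm ind}\sim\max\{(M(S/d)/2)^p,\beta_n\}$.

4. *Gaussian means* (Theorem 6.1). In any norm, the capped minimax error is asymptotic to the upper $e^{-mS}$-quantile of the error of a mean of $m$ clean observations.

**Relation to earlier work.** The lower bounds in [1, 2, 3] treat the two effects separately. Exact constants require an adversary that uses both at once. Ours searches the clean sample for a block of about $m$ observations that is jointly as atypical as possible, and then reflects the parameter through that block. We quote (1)–(3) for the cases they already cover.

**Notation.** The power $p\ge1$ is fixed, $K\ge2$, and all limits are taken along sequences with $\delta\to0$. The capped adversary sees the clean data and the parameter and may randomize. For categorical laws, $\|x\|=\frac12\sum_i|x_i|$, the loss is $\|\widehat P-P\|^p$, and estimates are probability vectors. We write $q_\lambda$ for the Poisson mass function and $\Phi$ for the standard normal distribution function. Positive constants $c_1$ may change between lines and depend on fixed slack parameters. By Hoeffding's inequality and a union over subsets, the histogram $\bar P$ of $N$ iid symbols satisfies

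$$\mathbb P(\|\bar P-P\|>x)\le2^Ke^{-2Nx^2}.\tag{4}$$

## 2 Two reductions under a fixed cap

This part does not depend on the model. Clean observations are iid with law $\mu_\theta$ on a standard Borel space. The target $v(\theta)$ lies in a closed convex subset $\mathcal V$ of a finite-dimensional normed space, and the loss is $\|\widehat v-v(\theta)\|^p$.

### 2.1 Statements

**Lemma 2.1.** *Fix $\gamma\in(0,1)$, and put $h=\lfloor\gamma m\rfloor$ and $k=m+2h$. Suppose that for each $n$ there are $r>0$ and a random triple $(\theta,\theta',W)$, $W=(W_1,\dots,W_k)$, with the following properties.*

*(i) Its law is invariant under exchanging $\theta$ and $\theta'$, and $\|v(\theta)-v(\theta')\|\ge2r$ with probability $1-o(1)$.*

*(ii) Given $\theta$, the law of $W$ is absolutely continuous with respect to that of $X\sim\mu_\theta^{\otimes k}$. For some $\zeta=o(2^{-k})$, all $J\subset\{1,\dots,k\}$ with $|J|>h$, and all measurable $\phi$ with values in $[0,1]$,*

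$$\mathbb E\phi(\theta,W_J)\le e^{(1-\gamma)|J|S}\,\mathbb E\phi(\theta,X_J)+\zeta.\tag{5}$$

*Then $R^{\rm cap}\ge(1-o(1))r^p$, even for estimates outside $\mathcal V$.*

For the upper bound, let $T_A$ be a vector computed from the observations in a set $A$ of $m$ positions. Let $U_B$ be a vector computed from a set $B$ of $\lceil n/6\rceil$ positions. Neither needs to lie in $\mathcal V$. On the clean sample put

$$\xi=\max\Big\{\max_A\|T_A-v(\theta)\|,\ \gamma^{-1}\max_B\|U_B-v(\theta)\|\Big\}.$$

**Lemma 2.2.** *For all $r,\gamma>0$ there is an estimator in $\mathcal V$ whose error, under every admissible corruption, is at most $(1+2\gamma)r$ if $\xi\le r$ and at most $2\xi$ otherwise.*

Peng and Neykov [2, Lemma 2.1] introduced the symmetric adversary with a shared block. Their block is a typical clean sample, and their two parameters are independent given the block. To obtain an atypical block we use the planting and posterior resampling argument of Mossel, Niles-Weed, Sun and Zadik [6], which builds on Achlioptas and Coja-Oghlan [7]. Lemma 2.2 combines the intersection argument for resilient sets [8] with the two-candidate idea of [1].

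### 2.2 Lower bound from a planted block

Shuffling the data does not increase an estimator's worst-case risk. We may therefore treat the data as a multiset. An output is admissible if it retains at least $n-\ell$ clean observations.

Draw $\theta$ from its marginal law. Given $\theta$, let $L$ and $L_J$ be the densities of $W$ and $W_J$ relative to iid sampling. The adversary sets aside $\ell-h$ clean observations and builds a $k\times b$ array $G$, where

$$b=\lfloor n/(2k)\rfloor+1\ge e^S/6.$$

For a path $\sigma\in\{1,\dots,b\}^k$ write $G_\sigma=(G_{i,\sigma_i})_{i\le k}$. The adversary picks $\sigma$ uniformly and places an artificial sample with density $L$ along it. It fills the other $k(b-1)\le n/2$ cells with unused clean observations.

Relative to iid entries, $G$ has density $Z=b^{-k}\sum_\upsilon L(G_\upsilon)$. Given $G$, the posterior probability that $\sigma=\upsilon$ is proportional to $L(G_\upsilon)$. Draw $\sigma'$ from this posterior and put $W=G_{\sigma'}$. Since $(G,\sigma')$ has the law of $(G,\sigma)$, the block $W$ has exactly the density $L$. Its artificial entries are indexed by $\mathcal J=\{i:\sigma_i'=\sigma_i\}$.

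Let $Z_J$ be the part of $Z$ coming from paths that agree with $\sigma$ exactly on $J$. Then $\mathbb P(\mathcal J=J\mid\theta,G,\sigma)=Z_J/Z$. Integrating out the cells off $\sigma$ gives

$$\mathbb E[Z_J\mid\theta,\sigma,G_\sigma]\le b^{-|J|}L_J((G_\sigma)_J).$$

Fix $z>0$. Since $Z$ is the density of $G$, we have $\mathbb P(Z\le z)\le z$. For $|J|>h$, Jensen's inequality, (5) and $\mathbb EL_J(X_J)=1$ give

$$\mathbb P(\mathcal J=J,\ Z>z)\le\mathbb E\min\{1,\ b^{-|J|}L_J(W_J)/z\}\le z^{-1}(6e^{-\gamma S})^{|J|}+\zeta.$$

There are at most $2^k\le8^m$ such sets, and each has $|J|>\gamma m$. For large $S$ it follows that

$$\mathbb P(|\mathcal J|>h)\le z+z^{-1}\big[8(6e^{-\gamma S})^\gamma\big]^m+2^k\zeta=z+o(1).$$

As $z$ is arbitrary, $|\mathcal J|\le h$ with probability $1-o(1)$.

Now draw $\theta'$ from its conditional law given $(\theta,W)$. Let $O$ consist of $W$, the $\ell-h$ reserved observations, and $\ell-h$ fresh draws from $\mu_{\theta'}$. It has $n$ elements and retains $n-\ell+h-|\mathcal J|$ clean ones. The adversary outputs $O$ if $|\mathcal J|\le h$, and otherwise changes nothing.

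The law of $(\theta,\theta',O)$ is symmetric in the two parameters. If $x,y\ge0$ and $x+y\ge2r$, then $\min(x,2r)^p+\min(y,2r)^p\ge2r^p$. Hence

$$\mathbb E\min\{\|\widehat v(O)-v(\theta)\|,2r\}^p\ge(1-o(1))r^p.$$

The event $|\mathcal J|>h$ contributes $o(r^p)$ to this expectation. □

### 2.3 Upper bound from two candidates

For $w\in\mathcal V$ compute from the observed data

$$s(w)=\min_{|I|=n-\ell}\max\Big\{\max_{A\subset I}\|T_A-w\|,\ \gamma^{-1}\max_{B\subset I}\|U_B-w\|\Big\}.$$

The function $s$ is continuous and coercive, and $s(v(\theta))\le\xi$. Any two sets $I$ share $m$ positions, so $\|w-w'\|\le s(w)+s(w')$. Among any three sets $I$, two share more than $n/6$ positions. Thus among any three points, some two satisfy $\|w-w'\|\le\gamma(s(w)+s(w'))$.

Return the midpoint of the lexicographically first diametral pair of the compact set $\{s\le\max(r,\min s)\}$. If $\xi\le r$, this set contains $v(\theta)$ and has diameter at most $2r$. The three-point property puts $v(\theta)$ within $2\gamma r$ of an endpoint. This includes the case where the endpoints themselves are within $2\gamma r$, because they realize the diameter. If $\xi>r$, every point of the set is within $2\xi$ of $v(\theta)$. □

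## 3 Global limits for proportional alphabets

This part extends (1) to alphabets comparable to or larger than $md$, the number of symbols in a shared block.

### 3.1 Statements

For a law $\pi$ of a pair $(\Lambda,Y)\in[0,\infty)\times\{0,1,\dots\}$ put

$$\mathcal D(\pi)=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid\Lambda)\,\|\,\mathrm{Poisson}(\Lambda)\big),\qquad\mathcal A(\pi)=\inf_a\mathbb E|\Lambda-a(Y)|.$$

The functional $\mathcal D$ is convex and $\mathcal A$ is concave. For $0\le c<\infty$ and $0<\rho<\infty$ define

$$\Psi(c,\rho)=\frac\rho2\sup\big\{\mathcal A(\pi):\ \mathbb E\Lambda=\mathbb EY=1/\rho,\ \mathcal D(\pi)\le c/\rho\big\}.\tag{6}$$

Set $\Psi(c,0)=M(c)/2$, and set $\Psi=1/2$ if $c=\infty$ or $\rho=\infty$. In (6), $\Lambda$ represents $md$ times the probability of a randomly chosen symbol, and $Y$ represents its count in the shared block.

**Theorem 3.1.** *Suppose $\delta\to0$, $K=o(nd)$, $S/d\to c\in[0,\infty]$ and $K/(md)\to\rho\in[0,\infty]$. Then*

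$$R^{\rm cap}\to\Psi(c,\rho)^p.$$

**Corollary 3.2.** *If $c<\infty$ and $\rho>0$, then $\Psi(c,\rho)>M(c)/2$.*

No growth of $m$ is required. Schubr [1, Theorem 4.5] showed that $K=o(md)$ is necessary at $c=0$. The passage from many coordinates to one scalar problem under a moment constraint follows a pattern familiar from Donoho and Johnstone [9]. Here the adversary's choice of block adds the entropy constraint.

### 3.2 The dual problem

Let $\mathcal F$ be the set of finitely supported laws $\pi$ with $\Lambda>0$.

**Lemma 3.3.** *Let $c,\rho\in(0,\infty)$. Restricting (6) to $\mathcal F$ does not change its value. For each $\gamma>0$ there are a function $a$ and $c_1>0$ with the following property. If $N\to\infty$, $K/N\to\rho$ and $X\sim\mathrm{Multinomial}(N,P)$, then eventually, for all $P$,*

$$\mathbb P\big(\|(a(X_i)/N)_{i\le K}-P\|>\Psi(c,\rho)+\gamma\big)\le e^{-N(c+c_1)}.$$

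*Proof.* Let $V(u_1,u_2,u_3)$ be the supremum of $\mathcal A$ over $\pi\in\mathcal F$ with $\mathbb E\Lambda=u_1$, $\mathbb EY=u_2$ and $\mathcal D\le u_3$. It is concave, nondecreasing in $u_3$, and at most $u_1$. The constraints are feasible near $(1/\rho,1/\rho,c/\rho)$: take $\Lambda=u_1$, and let $Y$ be a Poisson variable truncated at a high level and tuned to have mean $u_2$.

Thus $V$ has a finite value $V_*$ and a supergradient $(\alpha,\beta,t_0)$ at that point, with $t_0\ge0$. Put $t=t_0+\gamma/c$. Since $\mathcal D\ge0$, every $\pi\in\mathcal F$ satisfies

$$\inf_a\ \mathbb E\big[|\Lambda-a(Y)|-\alpha\Lambda-\beta Y\big]-t\mathcal D(\pi)\le w:=V_*+\frac{\gamma-\alpha-\beta-tc}\rho.$$

Fix a finite support. The expression is continuous, convex in $a$ and concave in $\pi$, and $a$ may be confined to a compact cube. By the minimax theorem [10], one function $a$ satisfies the bound for all $\pi$ on that support.

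Let the supports increase to $\mathbb Q_{>0}\times\{0,1,\dots\}$. The point mass at $(1,y)$ gives a bound on $a(y)$. A diagonal subsequence therefore yields one $a$ that works for all these supports. Maximizing over laws on $\{\lambda\}\times\{0,\dots,y_0\}$ with the Gibbs variational formula gives

$$\sum_{y\le y_0}q_\lambda(y)\exp\{(|\lambda-a(y)|-\alpha\lambda-\beta y)/t\}\le e^{w/t}.\tag{7}$$

By continuity (7) holds for every $\lambda\ge0$, and then also with $y_0=\infty$.

We use the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$ conditionally on $\Lambda$. With (7), it shows that every $\pi$ feasible in (6) has $\mathbb E|\Lambda-a(Y)|\le V_*+\gamma/\rho$. As $\gamma$ is arbitrary, $\Psi=\rho V_*/2$.

Finally take independent $Y_i\sim\mathrm{Poisson}(NP_i)$. By (7) and Markov's inequality,

$$\mathbb P\Big(\sum_i|NP_i-a(Y_i)|>N(\rho V_*+2\gamma),\ \sum_iY_i=N\Big)\le e^{[Kw-N(\rho V_*+2\gamma-\alpha-\beta)]/t}=e^{-N(c+\gamma/t-o(1))}.$$

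Divide by $\mathbb P(\sum_iY_i=N)\ge1/(e\sqrt N)$. □

### 3.3 Lower bounds

The next lemma is also used in Section 4, so $\pi$ may depend on $n$.

**Lemma 3.4.** *Let $\delta\to0$ and $K/m\to\infty$. Suppose $\Lambda>0$ and $\mathbb P(Y=y\mid\Lambda)=f(\Lambda,y)q_\Lambda(y)$, where $f\le C$ for a fixed $C$. Let $a(Y)$ be a conditional median of $\Lambda$. Assume:*

*(a) $\Lambda/\mathbb E\Lambda$, $Y/\mathbb EY$ and $|\Lambda-a(Y)|/\mathcal A(\pi)$ are uniformly integrable;*

*(b) $\liminf K\,\mathbb EY/(md)>1$;*

*(c) either $f\equiv1$, or $K=O(mS)$ and $\limsup K\mathcal D(\pi)/(mS)<1$.*

*Then $R^{\rm cap}\ge(1-o(1))\big(\mathcal A(\pi)/(2\mathbb E\Lambda)\big)^p$.*

*Proof.* Take $\gamma$ in Lemma 2.1 so small that eventually $K\mathbb EY\ge(1+\gamma)kd$ and $K\mathcal D(\pi)\le(1-2\gamma)mS$.

*The parameters.* Given $Y$, let $\Lambda$ and $\Lambda'$ be the conditional quantiles at levels $U$ and $1-U$, with $U$ uniform on $[0,1]$. They lie on opposite sides of the median, so $|\Lambda-\Lambda'|=|\Lambda-a(Y)|+|\Lambda'-a(Y)|$.

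Take $K$ independent copies of $(\Lambda,\Lambda',Y)$. Let $\theta=(\Lambda_i)$ and $\theta'=(\Lambda_i')$, and let $P,P'$ be these vectors normalized to sum to one. By (a) and the weak law of large numbers,

$$\|P-P'\|\ge\frac{\sum_i|\Lambda_i-\Lambda_i'|-|\sum_i(\Lambda_i-\Lambda_i')|}{2\sum_i\Lambda_i}=(1+o_{\mathbb P}(1))\frac{\mathcal A(\pi)}{\mathbb E\Lambda}.$$

*The block.* Place $Y_i$ copies of symbol $i$ at independent uniform times in $[0,1]$. Let $W$ be the first $kd$ symbols in time order, cut into $k$ batches. Pad with symbol $1$ if there are too few. Condition (i) of Lemma 2.1 holds. Absolute continuity holds because $P$ has full support.

*The comparison (5).* Let $j=|J|>h$ and $\alpha=j/k\ge\gamma/3$, and let $Y_i^\alpha$ count symbol $i$ in $[0,\alpha]$. Given $\theta$, the marked process on $[0,\alpha]$ has density $\prod_if_\alpha(\Lambda_i,Y_i^\alpha)$ relative to independent Poisson processes of rates $\Lambda_i$. Here $f_\alpha\le C$ is a conditional expectation of $f$ under the Poisson law.

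Let $E_j$ be the event that $[0,\alpha]$ contains at least $jd$ points and this density is at most $e^{(1-\gamma)jS}$. We claim that $\mathbb P(E_j^c)\le2e^{-c_1K}$, uniformly in $j$.

The variables $Y_i^\alpha/(\alpha\mathbb EY)$ are nonnegative and uniformly integrable, with mean one, and $K\alpha\mathbb EY\ge(1+\gamma)jd$. Truncation at a fixed level and Hoeffding's inequality bound the probability of too few points by $e^{-c_1K}$.

The density bound is trivial if $f\equiv1$. Otherwise cut $[0,1]$ into $k$ equal intervals. Given $\Lambda_i$, the counts of symbol $i$ in these intervals are exchangeable, and under the Poisson law they are iid. The successive terms in the chain rule for their relative entropy are nondecreasing, by exchangeability and convexity. This gives Han's inequality $\mathbb E\log f_\alpha\le\alpha\mathcal D(\pi)$.

The log density thus has mean at most $(1-2\gamma)jS$. It is a sum of $K$ iid terms, and $\mathbb Ee^{|\log f_\alpha|}\le C+\mathbb E(1/f_\alpha)\le C+1$. The available margin is $\gamma jS\ge\gamma^2mS\ge c_1K$. Bernstein's inequality proves the claim.

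Conditionally on the $K$ triples, if $\sum_iY_i\ge kd$, then $W_J$ has the law of the first $jd$ symbols. Under the Poisson law, given $\theta$ and the number of points, the symbols are iid from $P$. Changing measure on $E_j$ therefore gives (5), with additive error $\mathbb P(E_j^c)+\mathbb P(E_k^c)\le4e^{-c_1K}$. This is $o(2^{-k})$ because $K/m\to\infty$. Lemma 2.1 applies. □

*Lower bound in Theorem 3.1.* The case $c<\infty$, $\rho=0$ is (1). Let $c<\infty$ and $0<\rho<\infty$. Then $d\to\infty$ and $K/m\to\infty$. Take $\pi$ feasible in (6) with $\mathcal A(\pi)>0$. If $c=0$, then $f\equiv1$. If $c>0$, Lemma 3.3 lets us take $\pi\in\mathcal F$, so that $f$ is bounded.

Mix $\pi$ with weight $\gamma$ on the law that has the same $\Lambda$ and a Poisson$(\Lambda)$ count. Then add $\gamma$ to $\Lambda$ and an independent Poisson$(\gamma)$ variable to $Y$. The ratio $f$ stays bounded, and stays equal to one if $c=0$. By convexity of $\mathcal D$, concavity of $\mathcal A$ and data processing, the new law has

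$$\mathcal D\le(1-\gamma)c/\rho,\qquad\mathcal A\ge(1-\gamma)\mathcal A(\pi),\qquad\mathbb E\Lambda=\mathbb EY=1/\rho+\gamma.$$

Apply Lemma 3.4 and let $\gamma\downarrow0$.

Taking $\Lambda$ uniform on $\{0,2/\rho\}$ with a Poisson count shows that

$$\Psi(c,\rho)\ge\Psi(0,\rho)\ge\tfrac12e^{-2/\rho}.\tag{8}$$

If $c<\infty$ and $\rho=\infty$, restrict $P$ to $\lceil\rho'md\rceil$ symbols and let $\rho'\to\infty$ in (8).

If $c=\infty$, let $\theta,\theta'$ be the Bernoulli laws with means $(1\mp g)/2$ in random order, and let $W$ consist of independent fair bits. The density of $W_J$ is at most $(1-g)^{-|J|d}=e^{o(|J|S)}$. Apply Lemma 2.1 with $r=g/2$ and let $g\uparrow1$. □

### 3.4 Upper bounds

The histogram of all observed symbols has error at most $\ell/n+o_{\mathbb P}(1)$, by (4) and $K=o(nd)$. This settles $c=\infty$ and $\rho=\infty$. In view of (1), it remains to treat $c<\infty$ and $0<\rho<\infty$.

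Suppose $c>0$ and put $N=md$. In Lemma 2.2 let $T_A$ be the estimate of Lemma 3.3, let $U_B$ be the pooled histogram, and let $r=\Psi+\gamma$. There are $\binom nm\le e^{m(S+1)}=e^{N(c+o(1))}$ sets $A$. Hence

$$\mathbb P(\xi>r)\le e^{-N(c_1-o(1))}+2^{n+K}e^{-nd\gamma^2r^2/3}\to0.$$

The loss is bounded, so $\limsup R^{\rm cap}\le((1+2\gamma)r)^p$. Let $\gamma\downarrow0$.

If $c=0$, the same argument gives the bound $\Psi(c',\rho)^p$ for every $c'>0$. We show that $\Psi(c',\rho)\to\Psi(0,\rho)$ as $c'\downarrow0$.

Let $\pi$ be feasible at $c'$. By Pinsker's inequality, couple $Y$ with $\widetilde Y\sim\mathrm{Poisson}(\Lambda)$ so that $\mathbb P(Y\ne\widetilde Y)\le\sqrt{c'/(2\rho)}$. The law of $(\Lambda,\widetilde Y)$ is feasible at $0$. Let $a$ be its median rule. For $0<t\le1$ let $b(y)$ be the point of $[y-1/t,y+1/t]$ nearest to $a(y)$. Then

$$|\Lambda-b(Y)|\le\min\{|\Lambda-a(Y)|,2/t\}+(|\Lambda-Y|-1/t)_+.$$

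We have $e^{(|x|-1)_+}\le\cosh x$ and $\mathbb E[\cosh t(\widetilde Y-\Lambda)\mid\Lambda]\le e^{\Lambda t^2}$. The entropy inequality therefore bounds the mean of the last term by $(c'/t+t)/\rho$. It follows that

$$2\Psi(c',\rho)\le2\Psi(0,\rho)+\frac{\sqrt{2c'\rho}+c'}t+t.$$

Let $c'\downarrow0$ and then $t\downarrow0$. This completes the proof of Theorem 3.1. □

### 3.5 Necessity of the alphabet condition

*Proof of Corollary 3.2.* The case $\rho=\infty$ is immediate, and (8) covers $c=0$. Otherwise take independent fair signs $\sigma,\sigma'$ and $0<g<1$, and put

$$U=(1+\sigma'g)/\rho,\qquad\Lambda=(1+\sigma g)U,\qquad Y\sim\mathrm{Poisson}(U).$$

Both $\Lambda$ and $Y$ have mean $1/\rho$. Since $\sigma$ is independent of $(U,Y)$, we have $\mathcal A\ge g/\rho$. Convexity gives

$$\mathcal D<\mathbb E\,\mathrm{KL}(\mathrm{Poisson}(U)\,\|\,\mathrm{Poisson}(\Lambda))=-\frac{\log(1-g^2)}{2\rho}.$$

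The inequality is strict because $\Lambda=(1-g^2)/\rho$ is compatible with both values of $U$. At $g=M(c)$ the right side equals $c/\rho$. As $\mathcal D$ is continuous in $g$, some $g>M(c)$ is feasible. □

## 4 Shrinking risk for every alphabet size

The lower bounds of Section 3 show that the capped risk can vanish only if $S=o(d)$ and $K=o(md)$. This part evaluates it throughout that range. For standard normal $Z$ put

$$\psi(u)=\log\mathbb Ee^{u|Z|}=\frac{u^2}2+\log(2\Phi(u)),\qquad\Gamma(\kappa)=\inf_{u>0}\frac{\kappa+\psi(u)}u.$$

The function $\Gamma$ is continuous on $[0,\infty)$. It satisfies $\Gamma(0)=\sqrt{2/\pi}$ and $\sqrt{2\kappa}<\Gamma(\kappa)\le\sqrt{2(\kappa+\log2)}$.

**Theorem 4.1.** *If $\delta\to0$, $S=o(d)$ and $K=o(md)$, then*

$$R^{\rm cap}\sim\Big(\frac12\sqrt{\frac K{md}}\ \Gamma\Big(\frac{mS}K\Big)\Big)^p.$$

*In particular, $R^{\rm cap}\sim(S/(2d))^{p/2}$ if and only if $K=o(mS)$. If $mS=o(K)$, then $R^{\rm cap}\sim(K/(2\pi md))^{p/2}$.*

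Schubr [1, Theorem 5.1] gave the order $((S+K/m)/d)^{p/2}$ in this range. For estimation without corruption on growing alphabets, see Han, Jiao and Weissman [11].

Passing to subsequences, assume $mS/K\to\kappa\in[0,\infty]$. The case $\kappa=\infty$ is (2). So let $\kappa<\infty$, which implies $K/m\to\infty$. Put $N=md$ and fix a small $\gamma>0$.

**Lower bound.** We first choose an even continuous function $\chi$, bounded above and away from zero, with $\mathbb E\chi(Z)=1$. Let $V$ have density $\chi$ relative to the law of $Z$. If $\kappa=0$, take $\chi\equiv1$, so that $\mathbb E|V|=\Gamma(0)$. If $\kappa>0$, we require

$$\mathbb E\log\chi(V)<\kappa,\qquad\mathbb E|V|\ge\Gamma(\kappa)-\gamma.$$

This is possible because the minimizer $u$ in $\Gamma(\kappa)$ satisfies $u\psi'(u)-\psi(u)=\kappa$ and $\psi'(u)=\Gamma(\kappa)$. These are the relative entropy and the absolute mean of the tilt $e^{u|z|-\psi(u)}$. Decrease $u$ slightly, replace $|z|$ by its minimum with a large constant, and renormalize.

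Put $\lambda_0=(1+\gamma)N/K\to\infty$. Let $\Lambda=\lambda_0+\sqrt{\lambda_0}\,\Theta$, with $\Theta$ uniform on $[-b,b]$ for a large fixed $b$. Given $\Lambda$, let $Y$ have mass proportional to $\chi((y-\Lambda)/\sqrt{\lambda_0})\,q_\Lambda(y)$.

By the central limit theorem the normalizing constants tend to one uniformly, and $\mathcal D(\pi)\to\mathbb E\log\chi(V)$. Let $U$ be an independent uniform variable on $[0,1]$. The Poisson local limit theorem and Scheffé's lemma give

$$\big(\Theta,\ (Y+U-\lambda_0)/\sqrt{\lambda_0}\big)\to(\Theta,\Theta+V)$$

in total variation. Actions can be confined to $[-b,b]$, so $\mathcal A(\pi)/\sqrt{\lambda_0}\to\inf_a\mathbb E|\Theta-a(\Theta+V)|$.

On the event $\{|\Theta+V|\le b-\sqrt b,\ |V|\le\sqrt b\}$, the noise $V$ is symmetric and independent of $\Theta+V$. The last infimum is therefore at least $(1-b^{-1/2})\,\mathbb E[|V|;|V|\le\sqrt b]$.

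The hypotheses of Lemma 3.4 hold: $f$ is bounded, the three ratios in (a) are bounded in $L^2$, $\mathbb EY\sim\lambda_0=\mathbb E\Lambda$, and the choice of $\chi$ gives (c). Apply the lemma, and let $b\to\infty$ and $\gamma\downarrow0$. □

**An exponential moment.** For $Y\sim\mathrm{Poisson}(\lambda)$ and $t>0$, exponential tilting gives

$$\mathbb Ee^{t|Y-\lambda|}\le e^{\lambda(e^t-1-t)}\big[\mathbb P(\mathrm{Poisson}(\lambda e^t)>\lambda)+\mathbb P(\mathrm{Poisson}(\lambda e^{-t})\le\lambda)\big].$$

As $t\to0$ the bracket equals $2\Phi(t\sqrt\lambda)+o(1)$, uniformly in $\lambda\ge0$. Indeed, both expressions tend to one along bounded sequences of $\lambda$, and the central limit theorem applies when $\lambda\to\infty$.

Fix $u>0$, and take $t=u\sqrt{K/N}\to0$ and $\lambda_i=NP_i$. Since $\lambda\mapsto\log\Phi(t\sqrt\lambda)$ is concave, independent Poisson counts satisfy, uniformly in $P$,

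$$\log\mathbb E\exp\Big(t\sum_i|Y_i-\lambda_i|\Big)\le K(\psi(u)+o(1)).\tag{9}$$

The same bound holds for multinomial counts. To see this, take the first $N$ and the first $N'\sim\mathrm{Poisson}(N)$ terms of one iid sequence. The event $N\le N'\le N+2\sqrt N$ is independent of the sequence and eventually has probability at least $1/4$. On it the two count vectors differ by at most $2\sqrt N$ in $\ell_1$. The cost in (9) is $\log4+2u\sqrt K=o(K)$.

**Expected risk.** Use pooled histograms for both $T_A$ and $U_B$ in Lemma 2.2. Put $x_0=(\kappa+\psi(u))/u+\gamma$ and $r=\frac12x_0\sqrt{K/N}$. For $x\ge x_0$, (9) and (4) give

$$\mathbb P\Big(\xi>\frac x2\sqrt{K/N}\Big)\le e^{K(\kappa+\psi(u)-ux+o(1))}+2^{n+K}e^{-\gamma^2x^2nK/(12m)}\le2e^{-c_1Kx},$$

because $n+K=o(nK/m)$. Hence $\mathbb E[\xi^p;\xi>r]=o(r^p)$, and the risk is at most $((1+2\gamma)^p+o(1))r^p$. Optimize over $u$ and let $\gamma\downarrow0$. □

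## 5 Shrinking risk under independent contamination

In this part the batches are iid from $(1-\epsilon)P^{\otimes d}+\epsilon H$, with $H$ arbitrary and $\delta=1-2\epsilon$.

Let $\beta_n$ be the equal-prior Bayes risk for estimating $b\in\{0,1\}$ under $|x-b|^p$ from a $\mathrm{Bin}(n,(1+(2b-1)\delta)/2)$ count $v$. The log odds are $L(v)=(2v-n)\log\frac{1+\delta}{1-\delta}$. For $p>1$ the Bayes action is $a(v)=(1+e^{-L(v)/(p-1)})^{-1}$. For $p=1$ it is the majority rule, with value $1/2$ on ties. It is nondecreasing and satisfies $a(n-v)=1-a(v)$.

**Theorem 5.1.** *If $n\to\infty$, $\delta\to0$ and $K=o(n\min\{S,d\})$, then*

$$R^{\rm ind}\sim\max\{(M(S/d)/2)^p,\ \beta_n\}.$$

The lower bounds, and the plan of a pilot followed by a vote, come from [1]. The upper bound needs two new steps. The pilot uses part of every batch, so that no vote is lost. A concentration argument then shows that the two terms cannot add.

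By subsequences and (3), we may assume $S=o(d)$ and $n\delta^2\to\infty$. Put $r=\sqrt{S/(2d)}\sim M(S/d)/2$ and $R_*=\max\{r^p,\beta_n\}\to0$.

**Lower bounds.** Exchanging two point masses as clean law and contaminant gives the bound $\beta_n$. Symmetric Bernoulli laws with gap $2(1-\gamma)r$ have batch overlap at least $e^{-(1-\gamma)^2S-o(S)}\gg\delta$, so their contamination neighborhoods meet [1, Sections 4.2 and 5]. This gives the bound $(1-\gamma)^pr^p$. □

**Binomial estimates.** Put $\beta(x)=\mathbb E\,a(\mathrm{Bin}(n,\epsilon+x))^p$, so that $\beta(0)=\beta_n$. For $0\le x=o(\delta)$,

$$\log\beta(x)\sim-n\delta^2/2,\qquad\text{and}\qquad\beta(x)\sim\beta_n\ \text{ if }n\delta x\to0.\tag{10}$$

For the first claim, $a^p\le e^{L/2}$ gives $\beta(x)\le(\sqrt{1-\delta^2}+2\delta x/\sqrt{1-\delta^2})^n$. The matching bound follows from $\beta(x)\ge2^{-p}\mathbb P(\mathrm{Bin}(n,\epsilon)\ge n/2)$ and binomial moderate deviations.

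For the second claim, the likelihood ratio of the two binomial laws at $v$ is at most $\exp\{x(v-n\epsilon)/(\epsilon(1-\epsilon))\}$. This is at most $1+o(1)$ for $v\le n(1/2+\delta)$. Larger $v$ have probability at most $e^{-2n\delta^2}=o(\beta_n)$.

By (10), events of probability $e^{-c_1n}$ are negligible.

**The pilot.** Fix $0<\gamma\le1/4$, and use the first $\lceil\gamma d\rceil$ symbols of each batch as the pilot. Since $n+K=o(nS)$, we can choose $\eta=o(r)$ with $n+K=o(nd\eta^2)$.

Let $F(Q)$ be the largest size of a set of batches in which every $\lceil n/20\rceil$ batches have pooled pilot histogram within $\eta$ of $Q$. Among three sets of size at least $0.39n$, two share more than $n/20$ batches. Hence among any three laws with $F\ge0.39n$, two are within $2\eta$.

By (4) and a binomial tail bound for the number of clean batches, the event $E=\{F(P)\ge0.4n\}$ fails with probability at most $e^{-c_1n}$. Choose a diametral pair $Q_0,Q_1$ of the compact set $\{F\ge0.4n\}$, returning any law if the set is empty. Put $g=\|Q_0-Q_1\|$. On $E$, the law $P$ is within $2\eta$ of $Q_0$ or $Q_1$.

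**The vote.** If $g\le2(1+\gamma)r$, return the midpoint. Otherwise let $A=\{Q_1>Q_0\}$. A batch votes for $Q_1$ if the frequency of $A$ in its remaining symbols exceeds $(Q_0(A)+Q_1(A))/2$. With $V$ such votes, return $(1-a(V))Q_0+a(V)Q_1$. On $E$ the error is at most $2\eta+g\,a(V')$, where $V'$ counts the wrong votes.

Condition on the contamination labels, the contaminated batches and the pilot. The clean votes are then independent. On $E$, Hoeffding's inequality bounds the error probability of each by

$$\exp\{-(1-\gamma-o(1))Sg^2/(4r^2)\}.$$

Eventually this is at most $\delta^{1+\gamma/2}$ whenever we vote, and at most $\delta r$ when $g>\sqrt r$. Count every contaminated vote as wrong. On any part of $E$ determined by the pilot where the error bound is at most $x$, the contribution of $a(V')^p$ is then at most $\beta(x)$.

The term $2\eta=o(r)$ is negligible by Minkowski's inequality. The remaining loss contributes as follows.

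- The range $g\le2\gamma r$ contributes at most $(\gamma r)^p$.
- The range $2\gamma r<g\le2(1+\gamma)r$ contributes at most $(1+\gamma)^pr^p$.
- The range $2(1+\gamma)r<g\le\sqrt r$ contributes at most $r^{p/2}\beta_n^{2/3}=o(R_*)$, by (10).
- The range $g>\sqrt r$ contributes at most $\beta(\delta r)$. By (10), this is $(1+o(1))\beta_n$ if $n\delta^2\le r^{-1/2}$, and $o(r^p)$ otherwise.

**Only one term occurs.** Fix $P$ and $H$, and put

$$F_1=\max_{\gamma r\le\|Q-P\|\le3r}F(Q),\qquad F_2=\max_{\|Q-P\|\ge4r}F(Q).$$

On $E$, the second range forces $F_1\ge0.4n$ and the fourth forces $F_2\ge0.4n$. Changing one batch changes each $F_i$ by at most one. By the bounded-difference inequality, each is within $0.005n$ of its mean except with probability $2e^{-c_1n}$.

Suppose both means were at least $0.395n$. Then with positive probability three laws at pairwise distances above $2\eta$ would all have $F\ge0.39n$, which is impossible. So one of these two ranges is negligible. The risk is at most $(\gamma^p+(1+\gamma)^p+o(1))R_*$, uniformly in $P$ and $H$. Let $\gamma\downarrow0$. □

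## 6 Gaussian means in an arbitrary norm

This part applies Section 2 to location models, where the reflection is exact. Clean observations are $\theta+Z_i$, with $\theta$ unrestricted. The $Z_i$ are copies of a centered nondegenerate Gaussian vector $Z$, of known covariance, in a finite-dimensional normed space. The space, the norm and the covariance may vary with $n$. Define $\omega(x)$ by $\mathbb P(\|Z\|>\omega(x))=e^{-x}$.

**Theorem 6.1.** *If $\delta\to0$, the capped minimax risk under $\|\widehat\theta-\theta\|^p$ satisfies*

$$R^{\rm cap}\sim\big(\omega(mS)/\sqrt m\big)^p.$$

For $Z\sim N(0,I_q)$ and squared Euclidean loss, chi-square tail estimates turn this into $R^{\rm cap}\sim qy/m$, where $y\ge1$ solves $y-1-\log y=2mS/q$. Peng and Neykov [2, Section 2.1] obtained the order $q/m+S$. Hammami [3, Theorem 8.1] obtained the Euclidean order for general covariance.

**Quantiles.** Let $\sigma$ be the largest standard deviation of a norm-one linear functional of $Z$, and define $z$ by $1-\Phi(z)=e^{-x}$. Then $\omega(x)\ge\sigma z$. Gaussian isoperimetry [12] gives $\mathbb P(\|Z\|>\omega(x)+\sigma t)\le1-\Phi(z+t)$ for $t\ge0$. Thus, as $x\to\infty$, uniformly in $s\ge1$ and in the model,

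$$\mathbb P(\|Z\|>s\,\omega(x))\le1-\Phi(sz)\le e^{-(1-o(1))s^2x}.\tag{11}$$

**Lower bound.** Fix $0<\gamma<1/3$ and put $x=(1-3\gamma)mS$. Let $\widetilde Z_1,\dots,\widetilde Z_k$ be iid copies of $Z$ conditioned on their mean $\bar Z$ satisfying $\sqrt k\|\bar Z\|>\omega(x)$. The mean remains symmetric and independent of the residuals. For an independent centered Gaussian vector $C$ put

$$\theta=C-\bar Z,\qquad\theta'=C+\bar Z,\qquad W_i=\theta+\widetilde Z_i=C+(\widetilde Z_i-\bar Z).$$

Condition (i) of Lemma 2.1 holds with $r=\omega(x)/\sqrt k$, and $W$ has a density given $\theta$. For fixed $n$, as the covariance of $C$ is scaled to infinity, the law of $(\theta,\widetilde Z)$ approaches the product of its marginals in total variation. Choose the scale so that this distance is at most $2^{-k}/n$. It then suffices to prove (5) with $\theta$ fixed and $\widetilde Z$ drawn from its marginal law.

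We use Nelson's hypercontractive inequality [13] in two-function form. If $G_1,G_2$ are jointly Gaussian standard vectors with cross-covariance $\sqrt\alpha\,I$, and $s_1,s_2>0$ satisfy $s_1s_2\ge\alpha$, then

$$\mathbb Ef_1(G_1)f_2(G_2)\le\|f_1\|_{1+s_1}\|f_2\|_{1+s_2}.$$

Let $j=|J|$ and $\alpha=j/k$. Take $G_1,G_2$ to be the standardized means of the unconditioned noise over $J$ and over all $k$ indices. Let $f_1=\mathbb E[\phi(\theta,X_J)\mid G_1]$, and let $f_2$ be $e^x$ times the indicator of the conditioning event. With $s_1=1/\gamma$ and $s_2=\alpha\gamma$,

$$\mathbb E\phi(\theta,W_J)\le e^{\alpha\gamma x}\big(\mathbb E\phi(\theta,X_J)\big)^{\gamma/(1+\gamma)}\le\big(e^{(1-2\gamma)jS}\,\mathbb E\phi(\theta,X_J)\big)^{\gamma/(1+\gamma)}.$$

Now use $y^{\gamma/(1+\gamma)}\le ty+t^{-\gamma}$ with $t=e^{\gamma jS}$. This gives (5) with additive term $e^{-\gamma^3mS}=o(2^{-k})$, so Lemma 2.1 applies.

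Finally, $k\le(1+2\gamma)m$. By (11), eventually $\omega(mS)\le s\,\omega(x)$ for each fixed $s>(1-3\gamma)^{-1/2}$. Let $\gamma\downarrow0$. □

**Upper bound.** Use sample means in Lemma 2.2, with $r=(1+\gamma)\omega(mS)/\sqrt m$. For $s\ge1+\gamma$, (11) gives

$$\mathbb P\big(\xi>s\,\omega(mS)/\sqrt m\big)\le e^{m(S+1)-(1-o(1))s^2mS}+2^ne^{-(1-o(1))\gamma^2s^2nS/6}\le2e^{-c_1s^2S}.$$

Thus $\mathbb E[\xi^p;\xi>r]=o(r^p)$, and the risk is at most $((1+2\gamma)^p+o(1))r^p$. Let $\gamma\downarrow0$. □

## 7 Scope

Theorems 3.1 and 4.1 together determine the capped categorical risk up to a factor $1+o(1)$ whenever $\delta\to0$ and $K=o(nd)$. For finite $c$ and $0<\rho<\infty$ the answer is the variational value (6), for which we have no closed form.

The condition $K=o(nd)$ is needed only to attain risk $2^{-p}$ with a probability vector. If arbitrary vectors are allowed as estimates, the zero vector attains it, and Theorem 3.1 holds for every $K$.

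Our estimators use the contamination level and search over subsets, whereas [1] gives polynomial-time procedures for smaller alphabets. Under independent contamination, we do not determine the exact risk outside the ranges of (3) and Theorem 5.1.

## References

[1] S. Schubr. Exact minimax risk at the breakdown boundary under Huber contamination. Luminary Oddities, November 2026.

[2] T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.

[3] A. Hammami. Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints. arXiv:2612.01712, 2026.

[4] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, LIPIcs 94:47:1–47:20, 2018.

[5] A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. *ICML*, PMLR 119:4651–4660, 2020.

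[6] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

[7] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 793–802, 2008.

[8] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[9] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99:277–303, 1994.

[10] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8:171–176, 1958.

[11] Y. Han, J. Jiao and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory* 61:6343–6354, 2015.

[12] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30:207–216, 1975.

[13] E. Nelson. The free Markoff field. *Journal of Functional Analysis* 12:211–227, 1973.
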